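\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{keylem}{Lemma}
\renewcommand{\thekeylem}{\Alph{keylem}}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\title[Poisson comparison for vector-valued linear statistics]{A Poisson comparison principle for Hilbert-space-valued linear statistics of Hermitian determinantal point processes}
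\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider any determinantal point process with a Hermitian kernel $K$, and any bounded, compactly supported function $f$ with values in a Hilbert space. We compare the symmetrized linear statistic of $f$ with the sum of the differences $f(x)-f(y)$ over a Poisson process of pairs of intensity $|K(x,y)|^2$ (with an extra term if $K$ is not a projection). The tail of the former is dominated by that of the latter, up to absolute constants. Their moments of every order $p>0$ are comparable in both directions, with constants depending only on $p$. We also obtain necessary and sufficient conditions for the weak law of large numbers and for convergence in probability after centering, and a general bound for the variance of the squared norm. For the Bergman process on the unit disk, we prove Kolmogorov's three-series theorem for locally bounded Hilbert-space-valued functions. The law of large numbers and the divergence theorem of Lin--Qiu--Wang follow as special cases.
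\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ be a Radon measure on a locally compact Polish space $E$. Let $K$ be a Hermitian, locally trace class operator on $L^2(E,\mu)$ with $0\le K\le1$, and write $K(x,y)$ for its kernel. We denote by $X$ and $X'$ two independent samples of the determinantal point process with kernel $K$ (see \cite{HKPV,Ly,So1} for background). Our guiding example is the Bergman process. There $E$ is the unit disk $\D$, the measure $\mu$ is the normalized area, and
\[
K(z,w)=(1-z\overline w)^{-2}
\]
is the kernel of the orthogonal projection onto the Bergman space $A^2(\D)$. By Peres--Vir\'ag \cite{PV}, this process is the zero set of the power series with i.i.d.\ standard complex Gaussian coefficients.

By a \emph{test function} we mean a bounded Borel function $f$ on $E$, with relatively compact support and with values in a separable Banach space. Its linear statistic and its symmetrized linear statistic are
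\[
\Theta(f)=\sum_{x\in X}f(x),\qquad Z(f)=\sum_{x\in X}f(x)-\sum_{x\in X'}f(x).
\]
Complex Hilbert spaces are regarded as real ones.

Vector-valued linear statistics arise in the Patterson--Sullivan reconstruction of Bufetov--Qiu \cite{BQ}. To control a weighted Poincar\'e series for all functions of $A^2(\D)$ at once, one has to control the norm of
\begin{equation}\label{poincare}
\sum_{x\in X,\ d_{\mathrm h}(z,x)<N}e^{-sd_{\mathrm h}(z,x)}K(\cdot,x)\in A^2(\D),
\end{equation}
where $d_{\mathrm h}$ is the hyperbolic distance. For $1<s<3/2$, Lin--Qiu--Wang \cite{LQW} proved that the squared norm of \eqref{poincare}, divided by its mean, tends to $1$ almost surely. They deduced that almost surely the Poincar\'e series diverges for some Bergman function. Their proof is a term-by-term estimate of a fourth moment, and it uses the explicit form of the kernel and of the weight.

For sums of independent vectors, such questions are settled by general theorems: the three-series theorem and the inequalities of Rosenthal and Kolmogorov--Rogozin. For general determinantal processes, scalar linear statistics satisfy central limit theorems \cite{So2,DGTT} and a Bernstein-type inequality of Breuer--Duits \cite{BD}, in terms of the variance and $\sup|f|$. The vector-valued version of the latter in \cite{BGST} depends on the dimension. The concentration inequality of Pemantle--Peres \cite{PP} involves the expected number of points, which can be much larger than the variance.

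We show that $Z(f)$ can be compared with one explicit sum of independent vectors, uniformly in the kernel, the function and the dimension. Add an extra point $\partial$ to $E$ and put $\widehat E=E\sqcup\{\partial\}$. Define a symmetric measure $\nu$ on $\widehat E\times\widehat E$, with no mass at $(\partial,\partial)$, by
\[
\nu(A\times B)=\int_A\int_B|K(x,y)|^2\dd\mu(y)\dd\mu(x),\qquad
\nu(A\times\{\partial\})=\tr\big(\one_A(K-K^2)\one_A\big)
\]
for Borel sets $A,B\subset E$. If $K$ is a projection, the point $\partial$ plays no role. In every case $\nu(A\times\widehat E)=\E[\#(X\cap A)]$. Extend each test function by $f(\partial)=0$ and set
\[
\Delta f(x,y)=f(x)-f(y),\qquad D(f)=\sum_{(x,y)\in\Pi}\Delta f(x,y),
\]
where $\Pi$ is the \emph{Poisson} point process on $\widehat E\times\widehat E$ with intensity $\nu$. For Hilbert-space-valued $f$, the classical variance formula reads
\begin{equation}\label{variance}
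\E\|Z(f)\|^2=\int\|\Delta f\|^2\dd\nu=\E\|D(f)\|^2 .
\end{equation}
Our main result extends this relation from the variance to tails and to all moments.

\begin{theorem}\label{thm-main}
Let $f$ be a test function with values in a Hilbert space. For every $t>0$,
\begin{equation}\label{tail}
\PP\big(\|Z(f)\|>53\,t\big)\le 850\,\PP\big(\|D(f)\|>t\big).
\end{equation}
For every $p>0$, with a constant $c_p>0$ depending only on $p$,
\begin{equation}\label{moments}
c_p\,\E\|D(f)\|^p\le\E\|Z(f)\|^p\le 98\cdot8^p\,\E\|D(f)\|^p .
\end{equation}
In particular, for $p\ge2$, with constants depending only on $p$,
\begin{equation}\label{rosenthal}
\E\|\Theta(f)-\E\Theta(f)\|^p\asymp\Big(\int\|\Delta f\|^2\dd\nu\Big)^{p/2}+\int\|\Delta f\|^p\dd\nu .
\end{equation}
\end{theorem}

These bounds depend on $f$ only through its differences, and we have not found them in the literature even for real-valued $f$. The numerical constants are not optimized. Inequality \eqref{tail} cannot be reversed: if $K$ has finite rank, then $Z(f)$ is bounded, while $D(f)$ is unbounded unless it vanishes.

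In an arbitrary Banach space we prove a weaker comparison, with the sum of the norms
\[
D^+(f)=\sum_{(x,y)\in\Pi}\|\Delta f(x,y)\|.
\]

\begin{theorem}\label{thm-banach}
For every test function $f$ with values in a separable Banach space and every $t>0$,
\[
\PP\big(\|Z(f)\|>8t\big)\le82\,\PP\big(D^+(f)>t\big),\qquad \E\|Z(f)\|\le2\int\|\Delta f\|\dd\nu .
\]
\end{theorem}

\begin{remark*}
Let $(E,d)$ be a compact metric space and $K$ a projection of finite rank. Take $f(x)=\delta_x$ in the Lipschitz-free space of $E$. By Kantorovich duality, Theorem~\ref{thm-banach} says that the shortest matching of $X$ with $X'$ has expected length at most $2\iint d(x,y)|K(x,y)|^2\dd\mu(x)\dd\mu(y)$. We do not know whether $\E\|Z(f)\|\le C\,\E\|D(f)\|$ holds in every Banach space.
\end{remark*}

Convergence in probability is governed by the truncated energy
\[
\En(f)=\int\min\{1,\|\Delta f\|^2\}\dd\nu .
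\]

\begin{theorem}\label{thm-lln}
Let $f,f_1,f_2,\dots$ be test functions with values in a Hilbert space.
\begin{enumerate}[\rm(i)]
\item There are vectors $a_N$ such that $\Theta(f_N)-a_N\to0$ in probability if and only if $\En(f_N)\to0$.
\item There are vectors $a_N$ such that $\Theta(f_N)-a_N$ converges in probability if and only if $\En(f_N-f_M)\to0$ as $M,N\to\infty$.
\item For every vector $a$, we have $\PP(\|\Theta(f)-a\|\le1)\le6\,\En(f)^{-1/2}$.
\end{enumerate}
\end{theorem}

The next theorem is the general form of the variance estimate in \cite{LQW}.

\begin{theorem}\label{thm-shell}
Let $f$ be a test function with values in a Hilbert space, and let $\Sigma$ be the covariance operator of $\Theta(f)$. Then
\[
\Var\big(\|\Theta(f)-\E\Theta(f)\|^2\big)\le2\tr(\Sigma^2)+\frac12\int\|\Delta f\|^4\dd\nu .
\]
\end{theorem}

For the Bergman process, the differences can be removed from these criteria. Write $\mathrm d\kappa(x)=(1-|x|^2)^{-2}\dd\mu(x)$ for its intensity.

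\begin{theorem}\label{thm-bergman}
Let $X$ be the Bergman process. Let $U_1\subset U_2\subset\cdots$ be relatively compact Borel sets with union $\D$, and let $f$ be a locally bounded Borel function on $\D$ with values in a separable Hilbert space. Put
\[
\Theta_N=\sum_{x\in X\cap U_N}f(x),\qquad I(f)=\int_\D\min\{1,\|f\|^2\}\dd\kappa .
\]
\begin{enumerate}[\rm(i)]
\item If $I(f)<\infty$, then $\Theta_N-\int_{U_N\cap\{\|f\|\le1\}}f\dd\kappa$ converges almost surely.
\item If $I(f)=\infty$, then $\|\Theta_N-a_N\|\to\infty$ in probability for every choice of vectors $a_N$. In particular, $\sup_N\|\Theta_N-a_N\|=\infty$ almost surely.
\item Let $f(x)=w(x)K(\cdot,x)\in A^2(\D)$ with $|w(x)|\le M(1-|x|^2)$, and let $Y_N=\Theta_N-\E\Theta_N$. Then, with absolute implied constants,
\[
\E\|Y_N\|^2\asymp\int_{U_N}\|f\|^2\dd\kappa,\qquad\Var\big(\|Y_N\|^2\big)\le6M^2\,\E\|Y_N\|^2 .
\]
\end{enumerate}
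\end{theorem}

This contains both theorems of \cite{LQW}. Indeed, for \eqref{poincare} with fixed $z$ and $1<s<3/2$, we have $\|f(x)\|\asymp(1-|x|)^{s-1}$. Hence $I(f)=\infty$, and (ii) with the uniform boundedness principle gives the divergence theorem. Moreover $\E\|Y_N\|^2\asymp e^{(3-2s)N}$, while $\E\Theta_N$ is a bounded multiple of $K(\cdot,z)$ by the mean value property. So (iii) and the Borel--Cantelli lemma give the almost sure law of large numbers.

The proofs rest on three key lemmas. The first compares Fourier and Laplace transforms.

\begin{keylem}\label{lem-A}
Let $\theta$ be a real test function and $\psi=\int(1-\cos\Delta\theta)\dd\nu$. Then
\[
1-\psi\le\E e^{iZ(\theta)}\le e^{-\psi}=\E e^{iD(\theta)},\qquad \E e^{Z(\theta)}\le\E e^{D(\theta)} .
\]
\end{keylem}

Lemma~\ref{lem-A} is not enough for Theorem~\ref{thm-main}, since rare large differences dominate the Laplace transform. In the Poisson sum one would simply discard them. But $Z(f)$ is not given as a sum over pairs, and erasing entries of $K$ can destroy the condition $0\le K\le1$. The second lemma, which is the main step of the paper, supplies the missing truncation.

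We speak of \emph{the finite case} when $E$ is finite, $\mu$ is the counting measure and $K$ is an orthogonal projection. All our general inequalities are reduced to this case in \S\ref{sec-reduction}. In the finite case, let $\Omega$ be the set of pairs $\omega=(S,T)$ of subsets of $E$ with $|S|=|T|$. For a function $f$ on $E$ and a real function $\rho$ on $E\times E$, put
\[
Z_\omega(f)=\sum_{x\in S}f(x)-\sum_{y\in T}f(y),\qquad m_\rho(\omega)=\min_{\sigma}\sum_{x\in S}\rho(x,\sigma(x)),
\]
where $\sigma$ runs over the bijections from $S$ to $T$. A subset of $E\times E$ is called \emph{off-diagonal} if it contains no pair $(x,x)$.

\begin{keylem}\label{lem-B}
In the finite case there are measures $Q_F$ on $\Omega$ of total mass at most $1$, indexed by the off-diagonal sets $F\subset E\times E$, with the following properties.
\begin{enumerate}[\rm(B1)]
\item Under $Q_\emptyset$, the vector $\one_S-\one_T$ has the same law as $\one_X-\one_{X'}$.
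\item For every real function $\rho$ on $E\times E$ vanishing on the diagonal,
\[
\int_\Omega e^{m_\rho}\dd Q_F\le\exp\Big(2\int_{F^c}(e^\rho-1)\dd\nu\Big).
\]
\item If $F\subset F'$, then $Q_F(\mathcal A)\le2Q_{F'}(\mathcal A)+22\,\nu(F'\setminus F)$ for every $\mathcal A\subset\Omega$.
\end{enumerate}
\end{keylem}

The third lemma goes in the opposite direction. It is the counterpart of L\'evy's inequality for the largest term of an independent sum.

\begin{keylem}\label{lem-C}
For every real test function $\theta$, every $a\in\R$ and every $t>0$,
\[
\min\big\{1,\ \nu(|\Delta\theta|>4t)\big\}\le32\,\PP\big(|\Theta(\theta)-a|>t\big).
\]
\end{keylem}

Several ingredients are borrowed. Products of two compressed multiplication operators, used for Lemma~\ref{lem-A}, are familiar from Widom's work on Toeplitz determinants \cite{Wi}; related Hilbert--Schmidt estimates for determinantal processes appear in \cite{BD,Bu}. The determinant behind (B1) is the Levitov--Lesovik formula \cite{LL} for the charge transported by free fermions, taken at infinite temperature. Lemma~\ref{lem-poisson} is the classical iteration of Kahane and Hoffmann-J{\o}rgensen (see \cite{LT}), and the proof of Theorem~\ref{thm-lln}(iii) follows Esseen's method \cite{Es}.

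Theorems~\ref{thm-main} and \ref{thm-banach} are proved in \S\ref{sec-main}, and Theorems~\ref{thm-lln} and \ref{thm-bergman} in \S\ref{sec-lln}. The remaining theorem takes only a few lines.

{\flushleft\it The derivation of Theorem~\ref{thm-shell} from Lemma~\ref{lem-A}.}
Let $\theta$ be real. Both sides of $\log\E e^{\lambda Z(\theta)}\le\log\E e^{\lambda D(\theta)}$ are even in $\lambda$, and their quadratic terms agree by \eqref{variance}. So the fourth cumulant of $Z(\theta)$, which is twice that of $\Theta(\theta)$, is at most $\int(\Delta\theta)^4\dd\nu$. By \S\ref{sec-reduction} we may assume that $f$ takes values in a finite-dimensional space. With $Y=\Theta(f)-\E\Theta(f)$ and $\theta=\langle g,f\rangle$, we get
\[
\E\langle g,Y\rangle^4-3\langle\Sigma g,g\rangle^2\le\frac12\int\langle g,\Delta f\rangle^4\dd\nu .
\]
Average over a standard Gaussian vector $g$. The theorem follows from the identities $\E_g\langle g,v\rangle^4=3\|v\|^4$, $\E_g\langle\Sigma g,g\rangle^2=(\tr\Sigma)^2+2\tr(\Sigma^2)$ and $\tr\Sigma=\E\|Y\|^2$.

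\section{The proof of Lemma~\ref{lem-A}}

\subsection{The reduction to the finite case}\label{sec-reduction}
The inequalities in Theorems~\ref{thm-main}, \ref{thm-banach} and \ref{thm-shell}, in Lemmas~\ref{lem-A} and \ref{lem-C}, and in Lemma~\ref{lem-gauss} below involve only the law of $\Theta(f)$ and the image of $\nu$ under $\Delta f$ away from $0$. We show in three steps that it suffices to prove them in the finite case.

In each limit below, the laws converge weakly, with uniformly bounded exponential moments of all orders. So the inequalities between expectations pass to the limit. The inequalities between tails pass to the limit for all $t$ outside a countable set, and then hold for all $t$ by right-continuity.

\smallskip
{\it 1. Simple functions.} Let $f$ vanish outside a relatively compact Borel set $A$. Then $f$ is a pointwise limit of uniformly bounded simple functions vanishing outside $A$. The set $(A\times\widehat E)\cup(\widehat E\times A)$ has finite $\nu$-measure. The number of points of $\Pi$ in it, like $\#(X\cap A)$, has finite exponential moments of all orders. So we may assume that $f$ is constant on each part of a partition $A=A_1\sqcup\dots\sqcup A_k$.

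\smallskip
{\it 2. Finite rank.} Let $L=\one_AK\one_A$, a trace class operator. The relevant data are now
\begin{equation}\label{data}
\begin{gathered}
\E\prod_{j=1}^kz_j^{\#(X\cap A_j)}=\det\Big(1+\sum_{j=1}^k(z_j-1)\one_{A_j}L\Big),\qquad\nu(A_i\times A_j)=\|\one_{A_i}L\one_{A_j}\|_{\HS}^2,\\
\nu\big(A_i\times(\widehat E\setminus A)\big)=\tr(\one_{A_i}L)-\sum_{j=1}^k\nu(A_i\times A_j).
\end{gathered}
\end{equation}
They are continuous in $L$ for the trace norm, locally uniformly in $z\in\C^k$. Truncating the spectral decomposition of $L$, we may assume that $L$ has finite rank.

\smallskip
{\it 3. Dilation.} The finite-dimensional space $\bigoplus_j\one_{A_j}(\ran L)$ contains $\ran L$ and is invariant under every $\one_{A_j}$. Choose an orthonormal basis $B_j$ of its $j$-th summand, and regard $L$ as a matrix indexed by $B=\bigsqcup_jB_j$. The matrix
\[
\begin{pmatrix}L&(L-L^2)^{1/2}\\(L-L^2)^{1/2}&1-L\end{pmatrix}
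\]
is an orthogonal projection indexed by two copies of $B$. On the first copy, give $f$ the same value on $B_j$ as it had on $A_j$. On the second copy, put $f=0$. This finite system has the same data \eqref{data}.

\subsection{The estimates for the two transforms}
Assume the finite case. For a function $w$ on $E$, let $T_w$ be the compression to $\ran K$ of the multiplication by $w$. Then
\begin{equation}\label{toeplitz}
\E\prod_{x\in X}w(x)=\det T_w,\qquad\tr(T_{w_1}T_{w_2}-1)=\int\big(w_1(x)w_2(y)-1\big)\dd\nu(x,y).
\end{equation}

First let $w=e^{i\theta}$. Then $T_w$ is a contraction, so $1-T_wT_w^*$ has eigenvalues $\lambda_j\in[0,1]$. By \eqref{toeplitz} and the symmetry of $\nu$,
\[
\E e^{iZ(\theta)}=\det(T_wT_w^*)=\prod_j(1-\lambda_j),\qquad\sum_j\lambda_j=\psi .
\]
The product lies between $1-\psi$ and $e^{-\psi}$. The equality $\E e^{iD(\theta)}=e^{-\psi}$ is Campbell's formula.

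Next let $w=e^\theta$. The operators $T_w$ and $T_{1/w}$ are positive definite, so their product has positive eigenvalues. Since $u\le e^{u-1}$,
\[
\E e^{Z(\theta)}=\det(T_wT_{1/w})\le\exp\tr(T_wT_{1/w}-1)=\exp\int(e^{\Delta\theta}-1)\dd\nu=\E e^{D(\theta)} .
\]
Lemma~\ref{lem-A} is proved.

\section{The proof of Lemma~\ref{lem-B}}

We shall write the law of $\one_X-\one_{X'}$ in terms of squared minors of the unitary matrix
\[
U=2K-1 .
\]
Squared minors define a positive measure for every matrix. We are therefore free to change the entries of $U$ one by one, and even to let them depend holomorphically on a parameter.

\subsection{The construction of $Q_F$}
Let $n=|E|$ and fix an ordering of $E$. For a matrix $A$ indexed by $E$, define $\Psi(A)\in\ell^2(\Omega)$ by
\[
\Psi(A)(S,T)=2^{-n/2}\det A_{S,T},
\]
where the empty minor equals $1$. Expanding in principal minors and using the Cauchy--Binet formula, we have
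\begin{equation}\label{binet}
\langle\Psi(A),\Psi(B)\rangle=\det\frac{1+AB^*}{2}.
\end{equation}
Applying $u\le e^{u-1}$ to the eigenvalues of $(1+AA^*)/2$ gives
\[
\|\Psi(A)\|^2\le\exp\Big(\frac{\|A\|_{\HS}^2-n}{2}\Big).
\]

Let $\xi:E\times E\to\C$ be equal to $1$ on the diagonal, and write $U\circ\xi$ for the entrywise product. We have $\|U\|_{\HS}^2=n$, and $|U(x,y)|^2=4|K(x,y)|^2$ for $x\ne y$. Hence
\begin{equation}\label{basic}
\|\Psi(U\circ\xi)\|^2\le\exp\Big(2\int(|\xi|^2-1)\dd\nu\Big).
\end{equation}
The right side does not depend on the phases of $\xi$. Both (B2) and (B3) will follow from this.

For an off-diagonal set $F$, put
\[
\Psi_F=\Psi(U\circ\one_{F^c}),\qquad Q_F(\{\omega\})=|\Psi_F(\omega)|^2 .
\]
By \eqref{basic}, the total mass of $Q_F$ is at most $1$.

\subsection{The proof of (B1)}
Let $\theta$ be real, let $w=e^{i\theta}$, and let $W$ be the multiplication by $w$. Then $\Psi(WUW^*)(\omega)=e^{iZ_\omega(\theta)}\Psi(U)(\omega)$. Put $K^\perp=1-K$, so that $U=U^*=K-K^\perp$. By \eqref{binet},
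\[
\int e^{iZ_\omega(\theta)}\dd Q_\emptyset(\omega)=\det\frac{1+WUW^*U}{2}=\det W\cdot\det\big(KW^*K+K^\perp W^*K^\perp\big).
\]
The last matrix is block diagonal with respect to $\ran K\oplus\ker K$, and its first block is $T_w^*$. Since $W^*=W^{-1}$, Jacobi's formula for complementary minors shows that its second block has determinant $\det T_w/\det W$. So the integral equals $|\det T_w|^2=\E e^{iZ(\theta)}$. As $\theta$ is arbitrary, (B1) follows.

\subsection{The proof of (B2)}
For $s\in\C$ put $\xi_s=\one_{F^c}e^{s\rho}$. Fix $\omega=(S,T)$ and consider
\[
h(s)=e^{-sm_\rho(\omega)}\,\Psi(U\circ\xi_s)(\omega).
\]
Expand the minor over the bijections from $S$ to $T$. By the definition of $m_\rho$, the function $h$ is a finite linear combination of exponentials $e^{sb}$ with $b\ge0$.

Let $\gamma$ be the Cauchy distribution with characteristic function $e^{-|b|/2}$. For every $b\ge0$ we have $\int e^{(1/2+i\tau)b}\dd\gamma(\tau)=1$. Therefore
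\[
\Psi_F(\omega)=h(0)=\int_\R h(\tfrac12+i\tau)\dd\gamma(\tau),
\]
and the Cauchy--Schwarz inequality gives
\[
e^{m_\rho(\omega)}|\Psi_F(\omega)|^2\le\int_\R\big|\Psi(U\circ\xi_{1/2+i\tau})(\omega)\big|^2\dd\gamma(\tau).
\]
The measure $\gamma$ does not depend on $\omega$. So we may sum over $\omega$ and apply \eqref{basic}, with $|\xi_{1/2+i\tau}|^2=\one_{F^c}e^\rho$. This yields
\[
\int_\Omega e^{m_\rho}\dd Q_F\le\exp\Big(2\int_{F^c}(e^\rho-1)\dd\nu-2\nu(F)\Big),
\]
which implies (B2).

\subsection{The proof of (B3)}
Let $\delta=\nu(F'\setminus F)$. If $\delta=0$, then $Q_F=Q_{F'}$. If $\delta>1/4$, the claim is trivial. Assume that $0<\delta\le1/4$.

Let $\xi_s$ now be equal to $0$ on $F$, to $s$ on $F'\setminus F$, and to $1$ elsewhere. Then
\[
H(s)=\Psi(U\circ\xi_s)=\sum_{k\ge0}H_ks^k
\]
is a polynomial with coefficients in $\ell^2(\Omega)$, with $H(0)=\Psi_{F'}$ and $H(1)=\Psi_F$. By \eqref{basic}, $\|H(s)\|^2\le\exp(2\delta|s|^2)$. Parseval's identity on the circle $|s|^2=1/(2\delta)$ gives $\sum_k\|H_k\|^2(2\delta)^{-k}\le e$. Consequently,
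\[
\|\Psi_F-\Psi_{F'}\|^2\le\Big(\sum_{k\ge1}\|H_k\|\Big)^2\le e\sum_{k\ge1}(2\delta)^k\le4e\delta\le11\delta .
\]
Summing $|\Psi_F|^2\le2|\Psi_{F'}|^2+2|\Psi_F-\Psi_{F'}|^2$ over $\mathcal A$ gives (B3). Lemma~\ref{lem-B} is proved.

\section{The proof of Lemma~\ref{lem-C}}

Assume the finite case. Put
\[
F=\{|\Delta\theta|>4t\},\qquad\delta=\nu(F),\qquad V=K\circ\one_F .
\]
We may suppose that $\delta>0$. The matrix $V$ is Hermitian, and $\|V\|_{\HS}^2=\tr(KV)=\delta$.

\subsection{The exterior power}
Let $r$ be the rank of $K$. The space $\Lambda^r\C^E$ has the standard orthonormal basis $(e_Y)$, indexed by the $r$-element sets $Y\subset E$. If $u_1,\dots,u_r$ is an orthonormal basis of $\ran K$, then the unit vector $\Phi_0=u_1\wedge\dots\wedge u_r$ satisfies $|\langle\Phi_0,e_Y\rangle|^2=\PP(X=Y)$. Define two Hermitian operators on $\Lambda^r\C^E$ by
\[
\mathcal Se_Y=\Big(\sum_{x\in Y}\theta(x)\Big)e_Y,\qquad
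\mathcal V(w_1\wedge\dots\wedge w_r)=\sum_{j=1}^rw_1\wedge\dots\wedge Vw_j\wedge\dots\wedge w_r .
\]

Let $w_1,\dots,w_r$ be orthonormal, let $L$ be the projection onto their span, and let $\Phi=w_1\wedge\dots\wedge w_r$. Expanding each $Vw_j$ in an orthonormal basis that extends $(w_j)$, we find
\begin{equation}\label{wedge}
\langle\mathcal V\Phi,\Phi\rangle=\tr(LV),\qquad\|\mathcal V\Phi\|^2=|\tr(LV)|^2+\|(1-L)VL\|_{\HS}^2 .
\end{equation}
For $\tau\in\R$, the vector $\Phi_\tau=e^{i\tau\mathcal S}\Phi_0$ is of this form, with $L=e^{i\tau\theta}Ke^{-i\tau\theta}$. The entries of this $L$ have the same moduli as those of $K$, so $|\tr(LV)|\le\delta$. Thus \eqref{wedge} gives
\begin{equation}\label{V-bounds}
\langle\mathcal V\Phi_0,\Phi_0\rangle=\delta,\qquad\|\mathcal V\Phi_\tau\|^2\le\delta^2+\delta\quad\text{for all }\tau\in\R .
\end{equation}

\subsection{The conclusion}
Consider the trapezoid
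\[
\chi(u)=2\Big(1-\frac{|u|}{2t}\Big)_+-\Big(1-\frac{|u|}{t}\Big)_+ .
\]
It takes values in $[0,1]$, equals $1$ on $[-t,t]$ and vanishes outside $[-2t,2t]$. Each triangle function is a characteristic function, so $\chi$ is the Fourier transform of a measure of total variation at most $3$. Put $\widetilde\Phi=\chi(\mathcal S-a)\Phi_0$. By \eqref{V-bounds} and the properties of $\chi$,
\[
\|\mathcal V\widetilde\Phi\|\le3\sqrt{\delta^2+\delta},\qquad\|\Phi_0-\widetilde\Phi\|^2\le\PP(|\Theta(\theta)-a|>t).
\]

If $\langle\mathcal Ve_Y,e_{Y'}\rangle\ne0$, then $Y'$ is obtained from $Y$ by moving one point along a pair in $F$. The eigenvalues of $\mathcal S$ at $Y$ and $Y'$ then differ by more than $4t$. Hence $\langle\mathcal V\widetilde\Phi,\widetilde\Phi\rangle=0$, and
\[
\delta=\langle\mathcal V\Phi_0,\Phi_0-\widetilde\Phi\rangle+\langle\Phi_0-\widetilde\Phi,\mathcal V\widetilde\Phi\rangle\le4\sqrt{\delta^2+\delta}\;\|\Phi_0-\widetilde\Phi\| .
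\]
It follows that $\frac12\min\{1,\delta\}\le\delta/(1+\delta)\le16\,\PP(|\Theta(\theta)-a|>t)$. Lemma~\ref{lem-C} is proved.

\section{The proofs of Theorems~\ref{thm-main} and \ref{thm-banach}}\label{sec-main}

Throughout this section we assume the finite case. For a symmetric off-diagonal set $F$, we write
\[
D_F(f)=\sum_{(x,y)\in\Pi\setminus F}\Delta f(x,y).
\]
This is a compound Poisson vector with a symmetric L\'evy measure.

\subsection{An estimate for compound Poisson vectors}

\begin{lemma}\label{lem-poisson}
Let $Y$ be a compound Poisson vector in a normed space, whose L\'evy measure $\eta$ is either symmetric or carried by the half-line $[0,\infty)\subset\R$. Suppose that $\PP(\|Y\|>t)\le\delta$, where $t>0$ and $0<\delta\le1/8$. Let $Y_t$ be the sum of the jumps of norm at most $t$, and put
\[
\ell=\log\frac1{2\delta},\qquad\lambda=\frac{\ell}{4t}.
\]
Then $\eta(\|v\|>t)\le3\delta$ and $\E e^{\lambda\|Y_t\|}\le2e^{\ell/2}$.
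\end{lemma}

\begin{proof}
Give the jumps independent uniform times in $[0,1]$. Let $Y_t(u)$ be the sum of the jumps of norm at most $t$ up to time $u$, and let $Y^*=\sup_{u\le1}\|Y_t(u)\|$. We have
\[
\PP(\text{some jump has norm}>t)\le2\delta,\qquad\PP(Y^*>t)\le2\delta .
\]
For nonnegative jumps this is obvious. In the symmetric case, condition on the times and on the jumps up to sign, list the small jumps first, and apply L\'evy's inequalities \cite[Proposition~2.3]{LT}.

The first bound gives $\eta(\|v\|>t)\le-\log(1-2\delta)\le3\delta$. At the first time when $\|Y_t(u)\|$ exceeds a level $b\ge0$, it is at most $b+t$. By the strong Markov property,
\[
\PP(Y^*>b+2t)\le\PP(Y^*>b)\,\PP(Y^*>t).
\]
So $\PP(Y^*>2jt)\le e^{-j\ell}$ for all integers $j\ge0$. Since $e^{-\ell/2}\le1/2$,
\[
\E e^{\lambda\|Y_t\|}\le\sum_{j\ge0}e^{(j+1)\ell/2}e^{-j\ell}\le2e^{\ell/2}.\qedhere
\]
\end{proof}

Each of the three tail inequalities proved below is trivial when the Poisson probability on its right side exceeds $1/8$. Otherwise we let $\delta\in(0,1/8]$ be any upper bound for that probability, and take $\ell$ and $\lambda$ from Lemma~\ref{lem-poisson}.

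\subsection{The upper estimate for real functions}
We need the scalar comparison for all the measures $Q_F$, because the vector-valued case uses two successive truncations.

\begin{lemma}\label{lem-scalar}
For every symmetric off-diagonal set $F$, every real function $\theta$ and every $t>0$,
\[
Q_F\big(|Z_\omega(\theta)|>8t\big)\le98\,\PP\big(|D_F(\theta)|>t\big).
\]
\end{lemma}

\begin{proof}
Let $F'=F\cup\{|\Delta\theta|>t\}$, and apply Lemma~\ref{lem-poisson} to $Y=D_F(\theta)$. Then $Y_t=D_{F'}(\theta)$ and $\nu(F'\setminus F)\le3\delta$. For $\rho=\pm\lambda\Delta\theta$ we have $m_\rho(\omega)=\pm\lambda Z_\omega(\theta)$. So (B2) and Campbell's formula give
\[
\int e^{\pm\lambda Z_\omega(\theta)}\dd Q_{F'}(\omega)\le\big(\E e^{\pm\lambda D_{F'}(\theta)}\big)^2\le4e^{\ell}.
\]
As $8t\lambda=2\ell$, Markov's inequality yields $Q_{F'}(|Z_\omega(\theta)|>8t)\le8e^{-\ell}=16\delta$. By (B3),
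\[
Q_F(|Z_\omega(\theta)|>8t)\le32\delta+66\delta=98\delta .\qedhere
\]
\end{proof}

\subsection{The upper estimates in Theorem~\ref{thm-main}}
The values of $f$ span a finite-dimensional Hilbert space. Let $g$ be a standard Gaussian vector in that space. For $p>0$,
\begin{equation}\label{gauss-average}
\E_g|\langle g,v\rangle|^p=\gamma_p\|v\|^p,
\end{equation}
where $\gamma_p>0$ depends only on $p$. Integrate Lemma~\ref{lem-scalar} against $pt^{p-1}\dd t$, take $\theta=\langle g,f\rangle$, and average over $g$. We obtain
\begin{equation}\label{moment-F}
\int\|Z_\omega(f)\|^p\dd Q_F(\omega)\le98\cdot8^p\,\E\|D_F(f)\|^p .
\end{equation}
By (B1), the case $F=\emptyset$ is the upper bound in \eqref{moments}.

To prove \eqref{tail}, take $F=\{\|\Delta f\|>t\}$ and apply Lemma~\ref{lem-poisson} to $Y=D(f)$. Then $Y_t=D_F(f)$ and $\nu(F)\le3\delta$. For $u\ge0$ we have $u^\ell\le(\ell/(e\lambda))^\ell e^{\lambda u}=(4t/e)^\ell e^{\lambda u}$. Therefore
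\[
\E\|D_F(f)\|^\ell\le2(4t)^\ell e^{-\ell/2}.
\]
Use \eqref{moment-F} with $p=\ell$. Since $32\sqrt e<53$,
\[
Q_F\big(\|Z_\omega(f)\|>53t\big)\le196\Big(\frac{32}{53}\Big)^\ell e^{-\ell/2}\le196e^{-\ell}=392\delta .
\]
Finally, (B1) and (B3) give $\PP(\|Z(f)\|>53t)\le784\delta+66\delta=850\delta$.

\subsection{The lower estimate in Theorem~\ref{thm-main}}
By \eqref{gauss-average}, it suffices to treat a real function $\theta$. Write $Z=Z(\theta)$ and $D=D(\theta)$.

For $0<p<2$, the $p$-th absolute moment of a symmetric random variable $Y$ is a fixed positive multiple of $\int_0^\infty(1-\E e^{iuY})u^{-1-p}\dd u$. So Lemma~\ref{lem-A} gives $\E|Z|^p\ge\E|D|^p$. The case $p=2$ is \eqref{variance}.

Let $p>2$ and $\sigma^2=\int(\Delta\theta)^2\dd\nu=\E Z^2$. We may assume $\sigma>0$. Write $D$ as a sum of $k$ i.i.d.\ terms, apply Rosenthal's inequality \cite{Ro}, and let $k\to\infty$. This gives the standard estimate
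\begin{equation}\label{poisson-rosenthal}
\E|D|^p\asymp\sigma^p+\int|\Delta\theta|^p\dd\nu ,
\end{equation}
with constants depending only on $p$. Clearly $\sigma^p\le\E|Z|^p$.

For $u\ge\sigma$ we have $\nu(|\Delta\theta|>u)\le1$. Apply Lemma~\ref{lem-C} with $a=\sum_{x\in X'}\theta(x)$ and average over $X'$. We get $\nu(|\Delta\theta|>u)\le32\,\PP(|Z|>u/4)$ for such $u$. Since $|v|^p\le\sigma^{p-2}v^2+(|v|^p-\sigma^p)_+$ for real $v$,
\[
\int|\Delta\theta|^p\dd\nu\le\sigma^p+\int_\sigma^\infty pu^{p-1}\nu(|\Delta\theta|>u)\dd u\le(1+32\cdot4^p)\,\E|Z|^p .
\]
Together with \eqref{poisson-rosenthal}, this proves \eqref{moments}.

For \eqref{rosenthal}, average \eqref{poisson-rosenthal} over $\theta=\langle g,f\rangle$. By the inequalities of Jensen and Minkowski, $\E_g(\int\langle g,\Delta f\rangle^2\dd\nu)^{p/2}$ lies between $(\int\|\Delta f\|^2\dd\nu)^{p/2}$ and $\gamma_p$ times this quantity. It remains to use \eqref{moments} and
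\[
\E\|\Theta(f)-\E\Theta(f)\|^p\le\E\|Z(f)\|^p\le2^p\,\E\|\Theta(f)-\E\Theta(f)\|^p .
\]
Theorem~\ref{thm-main} is proved.

\begin{remark*}
By Fubini's theorem, the real case of \eqref{moments} also gives \eqref{moments} for test functions with values in a separable space $L^p$, where $1\le p<\infty$ is the order of the moment.
\end{remark*}

\subsection{The proof of Theorem~\ref{thm-banach}}
For $\lambda>0$ and $\rho=\lambda\|\Delta f\|$, the triangle inequality gives $\lambda\|Z_\omega(f)\|\le m_\rho(\omega)$. By (B2),
\begin{equation}\label{banach-exp}
\int e^{\lambda\|Z_\omega(f)\|}\dd Q_F(\omega)\le\exp\Big(2\int_{F^c}\big(e^{\lambda\|\Delta f\|}-1\big)\dd\nu\Big).
\end{equation}
Taking $F=\emptyset$ and comparing first-order terms as $\lambda\downarrow0$, we get $\E\|Z(f)\|\le2\int\|\Delta f\|\dd\nu$.

Now take $F=\{\|\Delta f\|>t\}$ and apply Lemma~\ref{lem-poisson} to $Y=D^+(f)$. Then $\nu(F)\le3\delta$. For $\lambda=\ell/(4t)$, the right side of \eqref{banach-exp} equals $(\E e^{\lambda Y_t})^2\le4e^\ell$. Hence $Q_F(\|Z_\omega(f)\|>8t)\le4e^{-\ell}=8\delta$. By (B1) and (B3),
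\[
\PP(\|Z(f)\|>8t)\le16\delta+66\delta=82\delta .
\]

\section{The proofs of Theorems~\ref{thm-lln} and \ref{thm-bergman}}\label{sec-lln}

\subsection{The estimates in terms of the truncated energy}

\begin{lemma}\label{lem-gauss}
For every test function $f$ with values in a Hilbert space and every vector $a$,
\[
\frac{1-e^{-\En(f)/6}}{144}\le1-\E e^{-\|Z(f)\|^2/2}\le\En(f),\qquad
\E e^{-\|\Theta(f)-a\|^2/2}\le\frac{3.2}{\sqrt{\En(f)}} .
\]
\end{lemma}

\begin{proof}
Write $\En=\En(f)$. If $\En=0$, then $Z(f)=0$ by \eqref{variance}, so assume $\En>0$. By \S\ref{sec-reduction}, we may assume that $a$ and the values of $f$ lie in a finite-dimensional space. Let $g$ be a standard Gaussian vector there, and put
\[
\psi(g)=\int\big(1-\cos\langle g,\Delta f\rangle\big)\dd\nu .
\]
Since $\E_ge^{i\langle g,v\rangle}=e^{-\|v\|^2/2}$, Lemma~\ref{lem-A} gives
\[
1-\E_ge^{-\psi(g)}\le1-\E e^{-\|Z(f)\|^2/2}\le\E_g\psi(g).
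\]
The mean $\E_g\psi(g)=\int(1-e^{-\|\Delta f\|^2/2})\dd\nu$ lies between $\En/3$ and $\En$. By Minkowski's inequality, $(\E_g\psi(g)^2)^{1/2}\le2\En$. The Paley--Zygmund inequality then shows that $\psi(g)\ge\En/6$ with probability at least $1/144$. This proves the first assertion.

For the second, Lemma~\ref{lem-A} gives
\[
\E e^{-\|\Theta(f)-a\|^2/2}\le\E_g\big|\E e^{i\langle g,\Theta(f)\rangle}\big|\le\E_ge^{-\psi(g)/2}.
\]
Apply Jensen's inequality for the probability measure $\En^{-1}\min\{1,\|\Delta f\|^2\}\dd\nu$. With $G$ a standard real Gaussian variable and $r_1=\min\{1,r\}$, we obtain
\[
\E_ge^{-\psi(g)/2}\le\sup_{r>0}\E\exp\Big(-\En\,\frac{1-\cos(rG)}{2r_1^2}\Big).
\]
By unimodality, the density of $rG$ modulo $2\pi$ is at most $\frac1{r\sqrt{2\pi}}+\frac1{2\pi}\le0.56/r_1$. Also $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$. So the last expectation is at most
\[
\frac{0.56}{r_1}\int_\R\exp\Big(-\frac{\En u^2}{\pi^2r_1^2}\Big)\dd u=\frac{0.56\,\pi^{3/2}}{\sqrt\En}\le\frac{3.2}{\sqrt\En}.\qedhere
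\]
\end{proof}

\subsection{The proof of Theorem~\ref{thm-lln}}
Part (iii) follows from Lemma~\ref{lem-gauss} and Markov's inequality, since $3.2\sqrt e<6$.

The same lemma shows that $Z(f_N)\to0$ in probability if and only if $\En(f_N)\to0$. Likewise, $Z(f_N)$ is Cauchy in probability if and only if $\En(f_N-f_M)\to0$. Convergence of $\Theta(f_N)-a_N$ clearly implies the corresponding convergence of $Z(f_N)$. It remains to prove the converse implications.

Let $Y_N$ be random vectors depending on $X$. Suppose first that $Y_N(X)-Y_N(X')\to0$ in probability. By Fubini's theorem, some value $a_N$ of $Y_N$ satisfies
\[
\E\min\{1,\|Y_N(X)-a_N\|\}\le\E\min\{1,\|Y_N(X)-Y_N(X')\|\}\longrightarrow0 .
\]
This proves (i).

Suppose next that $Y_N(X)-Y_N(X')$ converges in probability. It converges almost surely along a subsequence. By Fubini's theorem there is a configuration $X_0$ such that $Y_N(X)-Y_N(X_0)$ converges almost surely along that subsequence, to some $Y(X)$. The limit of $Y_N(X)-Y_N(X')$ is therefore $Y(X)-Y(X')$. Applying the previous paragraph to $Y_N-Y$ proves (ii).

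\subsection{The spectral gap for the Bergman kernel}
From now on $K$ is the Bergman kernel of $\D$. The following lemma expresses the known fact that the Berezin transform is a strict contraction on $L^2(\kappa)$. We include the short proof.

\begin{lemma}\label{lem-gap}
There is an absolute constant $\beta<1$ such that every real test function $\theta$ satisfies
\[
(1-\beta)\int\theta^2\dd\kappa\le\frac12\int(\Delta\theta)^2\dd\nu=\Var\,\Theta(\theta)\le\int\theta^2\dd\kappa .
\]
\end{lemma}

\begin{proof}
The middle term equals $\int\theta^2\dd\kappa-\int\theta(x)\theta(y)\dd\nu$, and the last integral is $\|K\theta K\|_{\HS}^2\ge0$. This gives the upper bound.

For $|\zeta|=1$, let $P_\zeta(y)=(1-|y|^2)/|\zeta-y|^2$ be the Poisson kernel. Put $h=P_1^{1/2}$ and $\beta=\int h\dd\mu$. Since $\int h^2\dd\mu=1$ and $h$ is not constant, $\beta<1$. For $\varphi_x(y)=(x-y)/(1-\overline xy)$ we have
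\[
|K(x,y)|^2=K(x,x)|\varphi_x'(y)|^2,\qquad P_1(\varphi_x(y))=P_1(x)P_{\varphi_x(1)}(y).
\]
A change of variables and the rotation invariance of $\mu$ give
\[
\int h(y)|K(x,y)|^2\dd\mu(y)=\beta K(x,x)h(x).
\]
By the Cauchy--Schwarz inequality and the symmetry of $\nu$,
\[
\int\theta(x)\theta(y)\dd\nu\le\int\theta(x)^2\frac{h(y)}{h(x)}\dd\nu=\beta\int\theta^2\dd\kappa .\qedhere
\]
\end{proof}

\subsection{The proof of Theorem~\ref{thm-bergman}}
Write $f_N=f\one_{U_N}$.

\smallskip
{\it Part} (i). Since $\kappa(\|f\|>1)<\infty$, almost surely only finitely many points of $X$ satisfy $\|f(x)\|>1$. So we may assume that $\|f\|\le1$. Put $Y_N=\Theta_N-\E\Theta_N$.

Determinantal processes with Hermitian kernels are negatively associated \cite{Ly}. Hence, for a locally bounded function $\theta\ge0$, the variables $\Theta(\theta\one_{U_N\setminus U_{N-1}})$ are negatively associated. By Shao \cite{Sh}, centered negatively associated variables $\xi_j$ satisfy
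\[
\E\max_k\Big|\sum_{j\le k}\xi_j\Big|^2\le C\sum_j\E\xi_j^2
\]
with an absolute constant $C$. Apply this to the positive and negative parts of each coordinate of $f$ in an orthonormal basis, use the upper bound of Lemma~\ref{lem-gap}, and sum over the coordinates. We get
\[
\E\sup_{N\ge N_0}\|Y_N-Y_{N_0}\|^2\le2C\int_{\D\setminus U_{N_0}}\|f\|^2\dd\kappa\longrightarrow0\qquad(N_0\to\infty).
\]
So $Y_N$ converges almost surely.

\smallskip
{\it Part} (ii). The function $\theta=\min\{1,\|f_N\|\}$ satisfies $|\Delta\theta|\le\min\{1,\|\Delta f_N\|\}$. By Lemma~\ref{lem-gap},
\[
\En(f_N)\ge2(1-\beta)\int_{U_N}\min\{1,\|f\|^2\}\dd\kappa\longrightarrow\infty .
\]
For $R\ge1$ we have $\En(f_N/R)\ge\En(f_N)/R^2$. Theorem~\ref{thm-lln}(iii) therefore gives
\[
\PP(\|\Theta_N-a_N\|\le R)\le6R\,\En(f_N)^{-1/2}\longrightarrow0 .
\]

\smallskip
{\it Part} (iii). Put $v_N=\E\|Y_N\|^2=\frac12\int\|\Delta f_N\|^2\dd\nu$. Lemma~\ref{lem-gap}, applied to each coordinate, gives $v_N\asymp\int_{U_N}\|f\|^2\dd\kappa$. The hypothesis says that $\|f(x)\|^2=|w(x)|^2K(x,x)\le M^2$. Hence
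\[
\frac12\int\|\Delta f_N\|^4\dd\nu\le4M^2v_N .
\]
Let $\Sigma_N$ be the covariance operator of $\Theta_N$. For $u\in A^2(\D)$, the reproducing property and Lemma~\ref{lem-gap} give
\[
\langle\Sigma_Nu,u\rangle\le\int_\D|w(x)|^2|u(x)|^2K(x,x)\dd\mu(x)\le M^2\|u\|^2 .
\]
So $\tr(\Sigma_N^2)\le M^2\tr\Sigma_N=M^2v_N$. Theorem~\ref{thm-shell} now yields $\Var(\|Y_N\|^2)\le6M^2v_N$, and Theorem~\ref{thm-bergman} is proved.

\end{document}
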